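\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]

\begin{document}
\title{Minimum Price in the Stahl Model: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Kuniavsky (2014) studied a minimum price in Stahl's search model, with a share $\mu$ of shoppers and search cost $c$. By his main theorem, a minimum of at least $P^*=c(1-\mu)/\mu$ leaves exactly one pure equilibrium, in which all sellers charge the minimum. He also found that, with two or three sellers, the minimum $P^*$ brings the expected price below its level in Stahl's symmetric equilibrium. This paper derives the theorem from the searcher's indifference condition, and the price reduction from adding up what consumers pay. Neither step solves for a price distribution. The same accounting excludes mixed equilibria when the minimum is at least $P^*$. The proofs hold for any number $N\geq2$ of sellers. They assume unit demand, a large valuation, and a common reserve price that is optimal whatever prices a searcher is quoted.
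\end{abstract}

\section{Introduction}

A government that sets a minimum price usually wants the good to become more expensive. Minimum pricing of alcohol in Scotland is a well known case. However, the rule also changes what a consumer expects to find in the next store. If she expects to find the minimum, she will refuse to pay much more, and the average price may fall.

Kuniavsky \cite{K14} made this point in the search model of Stahl \cite{Stahl}. His main theorem \cite[Theorem 2]{K14} says that a sufficiently high minimum is charged by every seller in the unique pure equilibrium. He obtains existence by comparing two profits, and attributes uniqueness to undercutting. To show that prices fall, he integrates the equilibrium distribution of the unregulated market. With two sellers this leads to an inequality for a logarithm. With three it leads to an arctangent, and the comparison is read from a plot. Another plot serves to exclude mixed equilibria with two sellers. Larger markets are left open. We know of no other proof of his theorem.

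The closest earlier result is by Ireland \cite{Ireland}. In a related mixed strategy oligopoly, he finds that a price floor lowers the expected price offered and leaves expected profits unchanged. One ingredient below, the fact that shoppers in the unregulated market pay the same expected price for every number of sellers, is not claimed as new. To our recollection it appears in the complete information benchmark of Janssen, Pichler and Weidenholzer \cite{JPW}.

\subsection{Results Overview}

The proof rests on two observations.

First, any store may be the last one a searcher has left to visit. A common reserve price that is always optimal must therefore make her indifferent about visiting \emph{each} store. With pure strategies, this puts every price exactly one search cost below the reserve price. Symmetry and the value of the reserve price thus come from one equation, and no asymmetric profile has to be examined. Undercutting alone would not remove those profiles (Example \ref{ex:weak}). What remains is one comparison of profits, which is the same as Kuniavsky's.

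Second, sellers earn what consumers pay. When prices are dispersed, this forces the expected price paid by shoppers to equal $P^*$. The average price exceeds the lowest price, so a minimum of $P^*$ reduces it. The lowest price is never below the legal minimum, so a minimum of $P^*$ or more leaves no room for dispersion. This replaces the integrals and plots described above, and it works for every $N\geq2$.

Section 2 sets out the model. Section 3 proves the main theorem and the price reduction, and a reader interested only in these can stop there. Section 4 extends the two seller results of \cite{K14} on mixed equilibria and on lower minimum prices. Section 5 discusses the rationality requirement, and Section 6 concludes. Two proofs for Section 4 are in the appendix.

\section{Stahl Model}

There are $N\geq2$ sellers of one good, produced at zero cost. A unit mass of consumers buy one unit each and value it at $M$. A share $\mu\in(0,1)$ are \emph{shoppers}, who see all prices. The others are \emph{searchers}. They visit stores in uniformly random order, pay $c>0$ for each visit after the first, and may return to a visited store for free.

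Prices must lie in $[P_C,M]$, where $P_C\geq0$ is the minimum price. The case $P_C=0$ is the \emph{original model}.

\subsection{Game Structure}

Sellers choose prices $p_1,\dots,p_N$ independently, possibly at random. At the same time searchers choose a common reserve price $r$. Shoppers buy at a cheapest store. A searcher buys at the first store that quotes at most $r$. If there is none, she buys at a cheapest store after seeing them all. Ties are broken uniformly.

As in \cite{K14}, the valuation $M$ is large relative to the other parameters and does not bind. In particular $P_C+c<M$ and $r<M$.\footnote{For large $M$ the condition $r<M$ excludes no equilibrium. If searchers rationally accepted $M$ at a first store $i$, then $\sum_{j\neq i}E(M-p_j)\leq(N-1)c$. By Markov's inequality, the price $M-\sqrt M$ would beat all rivals with probability at least $1-(N-1)c/\sqrt M$. Every seller could then earn $(\mu+\frac{1-\mu}{N}-o(1))M>M/N$, although total profit is at most $M$.}

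\subsection{Utilities and Equilibrium}

A seller maximizes expected revenue, and a searcher minimizes the expected sum of price and search costs. The reserve price is \emph{rational} if following it is optimal whatever prices the searcher has been quoted so far, given that each unvisited seller follows its strategy. An \emph{equilibrium} consists of a rational reserve price and pricing strategies from which no seller gains by deviating. We write $\pi_i$ for the expected profit of seller $i$. The \emph{expected price offered} (EPO) is $\frac1N\sum_j Ep_j$.

The following known result describes the market with which we compare prices. The proof of the main theorem does not use it.

\begin{theorem}[Stahl \cite{Stahl}; see \cite{JMW} for unit demand]\label{thm:stahl}
The original model has exactly one symmetric equilibrium. Its price distribution $F$ has no mass points, and its support is an interval $[P_L,P_M]$ whose upper end $P_M$ is the reserve price.
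\end{theorem}

The next lemma is the standard reservation price equation (see Weitzman \cite{Weitzman}), applied to one store at a time.

\begin{lemma}\label{lem:reserve}
The reserve price $r$ is rational if and only if
\begin{equation}\label{eq:reserve}
E(r-p_j)^+=c\qquad\text{for every seller } j.
\end{equation}
\end{lemma}

\begin{proof}
A searcher whose best quote is $x$ expects to save $g_j(x)=E(x-p_j)^+$ by visiting store $j$. The function $g_j$ is continuous and nondecreasing, and $g_j(P_C)=0$. When only store $j$ is left, rationality requires $g_j(x)\leq c$ for quotes $x\leq r$ and $g_j(x)\geq c$ for quotes $x>r$. Hence $g_j(r)=c$.

Conversely, under \eqref{eq:reserve} the net gain $g_j(x)-c$ from a visit is nonnegative while $x>r$ and nonpositive once $x\leq r$. The best quote never rises, so the rule makes all visits of the first kind and none of the second. It is therefore optimal.
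\end{proof}

\section{Minimum Price}

\begin{definition}
The critical minimum price is $P^*=c\,\dfrac{1-\mu}{\mu}$.
\end{definition}

Here is the main theorem of \cite{K14}, together with its converse.

\begin{theorem}\label{thm:main}
If $P_C\geq P^*$, there is exactly one pure strategy equilibrium. In it every seller charges $P_C$, and the reserve price is $P_C+c$. If $P_C<P^*$, there is no pure strategy equilibrium.
\end{theorem}

\begin{proof}
For pure strategies, \eqref{eq:reserve} says that all sellers charge the same price $p=r-c$. Each then earns $p/N$. If $p>P_C$, a slight cut wins all the shoppers and is profitable. If $p=P_C$, a seller can only raise its price. This loses the shoppers, and beyond $r$ it loses the searchers too, so the best deviation is to $r=P_C+c$. That deviation is unprofitable exactly when $(1-\mu)(P_C+c)/N\leq P_C/N$, that is, when $P_C\geq P^*$.
\end{proof}

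\subsection{Lower Prices}

Suppose that $r$ is rational and that no price exceeds it. By \eqref{eq:reserve}, $Ep_j=r-c$ for every $j$. Searchers buy at their first store, so they pay $r-c$ on average. Shoppers pay $p_{\min}=\min_j p_j$. Adding the two payments and using $(1-\mu)c=\mu P^*$ gives
\begin{equation}\label{eq:account}
\sum_i\pi_i=(1-\mu)\,r+\mu\,\bigl(Ep_{\min}-P^*\bigr).
\end{equation}

\begin{corollary}\label{cor:lower}
For every $N\geq2$, shoppers pay $P^*$ on average in the symmetric equilibrium of the original model, and the EPO there is strictly above $P^*$. Thus the pure equilibrium with minimum price $P^*$ has a strictly lower EPO, and leaves shoppers indifferent.
\end{corollary}

\begin{proof}
At the top price $r=P_M$ a seller serves only its own searchers, so each seller earns $(1-\mu)r/N$. Now \eqref{eq:account} gives $Ep_{\min}=P^*$. The prices are independent draws from a nondegenerate distribution, so $Ep_1>Ep_{\min}$.
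\end{proof}

The original EPO is $P_M-c$, so the corollary says that $P_M>c/\mu$. This is the condition that \cite{K14} checks for two and three sellers and conjectures in general.

\subsection{Example}

\begin{example}[from \cite{K14}]
Let $N=2$ and $\mu=1/3$, so that $P^*=2c$.
\end{example}

Here $F(p)=2-P_M/p$ on $[P_M/2,P_M]$, and $c=(1-\ln2)P_M$. Direct integration gives $Ep_{\min}=2(1-\ln2)P_M=2c$, in agreement with Corollary \ref{cor:lower}. The minimum price $P^*$ lowers the EPO from about $2.26c$ to $2c$.

\section{Two or More Sellers}

Theorem \ref{thm:main} concerns pure strategies. To apply \eqref{eq:account} to arbitrary equilibria, we only need to know the profits.

\begin{lemma}\label{lem:profit}
Let $P_C\geq0$, and consider an equilibrium in which some seller charges more than $P_C$ with positive probability. Then no price exceeds $r$, all sellers use the same distribution, and each earns $(1-\mu)r/N$.
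\end{lemma}

The proof is in the appendix.

\begin{proposition}\label{prop:unique}
For every $N\geq2$ and $P_C\geq P^*$, the equilibrium of Theorem \ref{thm:main} is the only one, even when mixed and asymmetric pricing strategies are allowed.
\end{proposition}

\begin{proof}
In any other equilibrium, Lemma \ref{lem:profit} and \eqref{eq:account} give $Ep_{\min}=P^*\leq P_C$. But by symmetry and independence, all prices exceed $P_C$ with positive probability. Hence $Ep_{\min}>P_C$, a contradiction.
\end{proof}

\begin{corollary}\label{cor:best}
For every $P_C\geq0$ and in every equilibrium, shoppers pay $\max(P_C,P^*)$ on average. The EPO is at least $P^*$, with equality exactly when $P_C=P^*$.
\end{corollary}

\begin{proof}
For $P_C\geq P^*$ use Proposition \ref{prop:unique}. For $P_C<P^*$ the equilibrium is not pure, so Lemma \ref{lem:profit} and \eqref{eq:account} give $P^*=Ep_{\min}<Ep_1$.
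\end{proof}

The legislator need not hit $P^*$ exactly for prices to fall. Let $P_L$ and $P_M$ be as in Theorem \ref{thm:stahl}. Corollary \ref{cor:lower} implies $P_L<P^*<P_M-c$.

\begin{proposition}\label{prop:interval}
For every $N\geq2$ and every $P_C\in(P_L,P_M-c)$, an equilibrium exists, and every equilibrium has an EPO strictly below the original level $P_M-c$.
\end{proposition}

The proof, an application of Jensen's inequality, is in the appendix. For $N=2$, Propositions \ref{prop:unique} and \ref{prop:interval} are stated in \cite{K14}, where the arguments rely on plots.

\section{Discussion}

Lemma \ref{lem:reserve} uses rationality at quotes that do not occur in equilibrium. Kuniavsky also appeals to such quotes to determine the reserve price, and his theorem needs a requirement of this kind. Suppose that searchers only had to act optimally at the quotes that actually occur. Then any $r\in[P_C,P_C+c]$ would support the prices of Theorem \ref{thm:main}. At $P_C=P^*$ even the prices could differ.

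\begin{example}\label{ex:weak}
Let $N\geq3$, $P_C=P^*$ and $r=P^*+c$. One seller charges $r$, and the others charge $P^*$.
\end{example}

Whoever deviates, some rival remains at $P^*$. So a price above $P^*$ earns at most $(1-\mu)r/N=P^*/N$. The cheap sellers already earn more than this. The expensive seller earns exactly this, and would earn the same at $P^*$. Its visitors are indifferent about searching further. Thus no seller gains by undercutting or by any other deviation, and searchers act optimally at all quotes that occur. The profile fails only because the expensive store violates \eqref{eq:reserve}.

Away from this boundary case, the weaker requirement already determines pure equilibrium prices.

\begin{proposition}
Let $P_C>P^*$, and require searchers to act optimally only at the quotes that occur. In every pure equilibrium all sellers still charge $P_C$.
\end{proposition}

\begin{proof}
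Searchers must accept the lowest price in the market. A seller above $r$ would then sell nothing, so all prices are at most $r$. A sole cheapest seller would raise its price slightly, and sellers tied for the lowest price above $P_C$ would undercut. So some number $k\geq2$ of sellers charge $P_C$.

Suppose another seller charges $p>P_C$. Its visitors could search until they find $P_C$, which takes $N/(k+1)$ further visits on average. Since they accept $p$, we have $p-P_C\leq cN/(k+1)$. By moving to $P_C$, the seller loses at most $(1-\mu)c/(k+1)=\mu P^*/(k+1)$ on searchers and gains $\mu P_C/(k+1)$ on shoppers. This is profitable, a contradiction.
\end{proof}

Asymmetric equilibria of the original model are described in \cite{K13}. By Lemma \ref{lem:profit}, their reserve price cannot be rational in the sense of Section 2. Our price comparisons, like those of \cite{K14}, are with the symmetric equilibrium.

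\section{Summary}

A common reserve price that is optimal after every quote forces all pure prices to be equal, and one comparison of profits then gives the main theorem. Adding up payments explains the threshold $P^*$: it is what shoppers pay on average in any equilibrium with dispersed prices. A minimum set at that level lets searchers pay it too, whatever the number of sellers.

\subsection{Future Research}

Identity \eqref{eq:account} relies on unit demand and on a single search cost. We have not examined whether it has a useful analogue when demand is elastic or search costs differ. Nor have we treated searchers whose reserve price depends on which stores remain unvisited.

\appendix
\section{Omitted Proofs}

\begin{proof}[Proof of Lemma \ref{lem:profit}]
The argument combines \eqref{eq:reserve} with the undercutting technique of Varian \cite{Varian} and of Baye, Kovenock and de Vries \cite{BKV}.

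Let $G_i(t)=\Pr(p_i\geq t)$. Let $q_i(t)$ be the expected sales of seller $i$ at price $t$, which are nonincreasing in $t$. For $t\in(P_C,M]$ put $u_i(t)=t\,q_i(t-)$. This is the profit that $i$ would earn at $t$ if it won all ties. Then
\begin{equation}\label{eq:undercut}
u_i(t)\leq\pi_i,\quad\text{with equality if $t$ is in the support of $p_i$.}
\end{equation}
The inequality holds because prices just below $t$ are allowed. Equality holds because a support point is a limit of optimal prices $s_n$, and $\limsup q_i(s_n)\leq q_i(t-)$. Also, \eqref{eq:reserve} gives $r>P_C$, and the option of charging $r$ gives $\pi_i\geq(1-\mu)r/N>0$.

\emph{The highest price.} Let $h>P_C$ be the highest point of all the supports. Not all sellers have a mass point at $h$, since the possible tie would give $u_i(h)>\pi_i$. Let $i$ be a seller with a mass point at $h$ if there is one, and otherwise any seller whose support contains $h$. In both cases some rival charges less than $h$ almost surely, so at $h$ seller $i$ is never cheapest. If $h>r$, this gives $\pi_i=u_i(h)=0$, which is impossible. So no price exceeds $r$, and $\pi_i=u_i(h)=(1-\mu)h/N$. Together with the lower bound, this gives $\pi_i=(1-\mu)r/N$. It remains to show that all sellers use the same distribution.

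\emph{Symmetry.} For every seller $i$ and every $t\in(P_C,r]$ we now have
\[
u_i(t)=t\Bigl(\frac{1-\mu}{N}+\mu\prod_{k\neq i}G_k(t)\Bigr).
\]
Suppose that $G_i(t)>G_j(t)$ for some $t$, which requires $t>P_C$. Replace $t$ by the smallest point of the support of $p_i$ that is at least $t$. This keeps $G_i(t)$ unchanged and does not raise $G_j(t)$. By \eqref{eq:undercut},
\begin{equation}\label{eq:cross}
\pi_j-\pi_i\;\geq\;u_j(t)-u_i(t)\;=\;\mu t\,\bigl(G_i(t)-G_j(t)\bigr)\prod_{k\neq i,j}G_k(t)\;\geq\;0.
\end{equation}

The sets $\{t:G_k(t)>0\}$ are nested half-lines. Choose a seller $i$ whose set is smallest, and suppose that $G_j\neq G_i$ for some $j$. Both prices have mean $r-c$, so each of $G_i$ and $G_j$ exceeds the other somewhere. By the choice of $i$, the product in \eqref{eq:cross} is positive, so $\pi_j>\pi_i$. With the roles exchanged, \eqref{eq:cross} gives $\pi_i\geq\pi_j$, a contradiction.
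\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:interval}]
For $P_C\geq P^*$ the claim follows from Theorem \ref{thm:main} and Proposition \ref{prop:unique}. Let $P_L<P_C<P^*$. No equilibrium is pure, so Lemma \ref{lem:profit} applies to all of them. We index prices by rank, a change of variable familiar from \cite{JMW}.

\emph{Prices fall.} Write $p_i=Q(U_i)$, where $Q$ is the common quantile function and the $U_i$ are independent and uniform on $(0,1)$. Awarding the shoppers to the seller with the smallest $U_i$ breaks price ties uniformly. Given $U_1$, the expected sales of seller 1 are then $W/N$, where
\[
W=1-\mu+N\mu(1-U_1)^{N-1}.
\]
Almost every price played earns $(1-\mu)r/N$, so $p_1\,E[W\mid p_1]=(1-\mu)r$. By Jensen's inequality,
\begin{equation}\label{eq:jensen}
1-\frac cr=\frac{Ep_1}{r}=E\,\frac{1-\mu}{E[W\mid p_1]}\;\leq\;E\,\frac{1-\mu}{W},
\end{equation}
with equality exactly when $E[W\mid p_1]=W$ almost surely.

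The original equilibrium has no mass points, so there $p_1$ determines $U_1$ and equality holds. Hence the right side of \eqref{eq:jensen} is $1-c/P_M$, and $F$ is the distribution of $(1-\mu)P_M/W$. It follows that $r\leq P_M$ under the minimum price. If $r=P_M$, equality in \eqref{eq:jensen} would give $p_1$ the distribution $F$, which is impossible because $P_L<P_C$. So the EPO $r-c$ is strictly below $P_M-c$.

\emph{Existence.} For $\rho\in(0,1]$, obtain $W_\rho$ from $W$ by replacing its values on $\{U_1\leq\rho\}$ with their average, and let $W_0=W$. Define $r$ and the common price distribution by
\[
1-\frac cr=E\,\frac{1-\mu}{W_\rho},\qquad p_1=\frac{(1-\mu)r}{W_\rho}.
\]
Then $p_1\leq r$ and $Ep_1=r-c$, and Jensen's inequality gives $r\leq P_M<M$. So $r$ is rational by Lemma \ref{lem:reserve}.

The lowest price in the support is continuous in $\rho$. It equals $P_L$ at $\rho=0$. At $\rho=1$ we have $W_1=1$ and $r=c/\mu$, so it equals $P^*$. Choose $\rho\in(0,1)$ at which it equals $P_C$. The support then consists of a mass point at $P_C$ and an interval $[P_N,r]$, and $W_\rho=E[W\mid p_1]$. Every price in the support therefore earns $(1-\mu)r/N$. A price in $(P_C,P_N)$ sells the same quantity as $P_N$, and a price above $r$ sells nothing. Thus no deviation is profitable.
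\end{proof}

\end{document}
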